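# Sparse Representer Theorems for Spectral Regularization: A Sharp Threshold at Half of the Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative filtering with spectral regularization estimates an operator from $N$ rated pairs $(x_i,y_i)$. The generalized representer theorem expands a solution over the $N^2$ products $x_i\otimes y_j$, whereas $N$ products suffice for the Hilbert-Schmidt penalty. We ask how many products are needed to come within a given factor of the optimal objective, in the worst case over kernels, when the products may be selected after seeing the ratings. We find a sharp threshold at $N^2/2$. For the trace norm, the best factor achievable with $(1/2+\varepsilon)N^2$ terms is of order $\log(1/\varepsilon)$, for $1/(2N)\le\varepsilon\le1/2$. With $(1/2-\varepsilon)N^2\ge N$ terms it is of order $\varepsilon^{3/4}\sqrt N$, for $\varepsilon\ge200/\sqrt N$. Any fixed fraction of the terms below one half is therefore no better, up to a constant, than the classical $N$ terms. The same threshold holds for every unitarily invariant norm that is not equivalent to the Hilbert-Schmidt norm. The lower bounds use ill-conditioned kernel matrices, obtained from colliding points.

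## 1. Introduction

In collaborative filtering (CF), one observes ratings given by some users to some objects and predicts the missing ones. Abernethy et al. (2006, 2009) incorporated attributes into this task by placing users and objects in two Hilbert spaces. They model a rating as $\langle x,Fy\rangle$ and estimate the operator $F$ under a penalty on its singular values.

Two representer theorems make this approach computable. For the Hilbert-Schmidt penalty, the solution is a combination of the $N$ observed products $x_i\otimes y_i$. For a general spectral penalty, such as the trace norm used by Srebro et al. (2005), a solution can be found among the combinations of all $N^2$ products $x_i\otimes y_j$. Later work characterized the penalties and algorithms that admit such expansions (Argyriou et al., 2009; Dinuzzo and Schölkopf, 2012; Warmuth et al., 2012; Yu et al., 2013).

These results do not say how much is lost between $N$ and $N^2$ terms. Each cross term $x_i\otimes y_j$ acts as an additional support vector, located at a pair that need not have been rated. One may hope that a small, well chosen set of them captures most of the benefit of the spectral penalty.

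The main contribution of this paper is to show that, in the worst case, half of the terms can be discarded cheaply and no larger fraction can. For the trace norm we obtain the following approximation factors, with upper and lower bounds that match up to universal constants.

| Number of terms $s\ge N$ | Range | Best possible factor |
|---|---|---|
| $(1/2-\varepsilon)N^2$ | $\varepsilon\ge200/\sqrt N$ | $\varepsilon^{3/4}\sqrt N$ |
| $N(N+1)/2$ | $N\ge2$ | $\log N$ |
| $(1/2+\varepsilon)N^2$ | $1/(2N)\le\varepsilon\le1/2$ | $\log(1/\varepsilon)$ |

The lower bounds apply to every rule for selecting the terms, whatever its computational cost and however it uses the ratings.

Section 2 defines the approximation factor, and Section 3 gives an example and discusses related work. Section 4 states the theorems and proves the upper bounds. Section 5 concludes. The lower bounds are proved in Appendices A and B.

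## 2. Learning operators with sparse expansions

We first recall the estimation problem and then define the quantity to be studied.

### 2.1 Data fitting and regularization terms

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces, and let $(x_i,y_i,t_i)_{i=1,\dots,N}$ be observations in $\mathcal X\times\mathcal Y\times\mathbb R$, with $N\ge2$. We write $x\otimes y$ for the operator $h\mapsto\langle y,h\rangle x$. The numbers $\langle x_i,Fy_i\rangle$ are the *fitted values* of an operator $F:\mathcal Y\to\mathcal X$.

A *unitarily invariant norm* is a function $\|F\|=\phi(\sigma(F))$ of the singular values, where $\phi$ is a norm on finitely supported sequences that is invariant under permutations and sign changes. Examples are the Schatten norms $\|\cdot\|_p$, which include the trace norm ($p=1$) and the Hilbert-Schmidt norm ($p=2$). Given a loss $\ell\ge0$, a weight $\lambda>0$ and an exponent $\kappa\ge1$, we minimize

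$$\Phi(F)=\frac1N\sum_{i=1}^N\ell\big(\langle x_i,Fy_i\rangle,t_i\big)+\lambda\|F\|^\kappa .$$

Multiplying $F$ on either side by a contraction does not increase $\|F\|$. In particular, we may project $F$ onto the spans of the $x_i$ and of the $y_j$ without increasing $\Phi$. This is the argument behind the generalized representer theorem of Abernethy et al. (2009), and it lets us consider only operators of finite rank.

We also use the pinching inequality. If $(P_c)$ and $(Q_c)$ are finite families of mutually orthogonal projections in $\mathcal X$ and $\mathcal Y$, then

$$\Big\|\sum_cP_cFQ_c\Big\|\le\|F\|. \tag{1}$$

Indeed, the sum is the average of $(\sum_c\xi_cP_c)F(\sum_c\xi_cQ_c)$ over independent signs $\xi_c$.

### 2.2 Sparse expansions

Let $\Sigma_s$ be the set of operators of the form

$$F=\sum_{(i,j)\in S}\gamma_{ij}\,x_i\otimes y_j,\qquad S\subset\{1,\dots,N\}^2,\quad|S|\le s .$$

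**Definition 1** *For a real number $s\ge N$, let $\rho(N,s)$ be the infimum of the numbers $\rho$ with the following property. For all spaces $\mathcal X,\mathcal Y$, all pairs $(x_i,y_i)_{i\le N}$ and every finite-rank operator $G$, some $F\in\Sigma_s$ has the same fitted values as $G$ and satisfies $\|F\|\le\rho\|G\|$. For the Schatten $p$-norm we write $\rho_p(N,s)$.*

The set $\Sigma_s$ is a finite union of finite-dimensional subspaces, so the infimum itself has this property. Clearly $\rho(N,s)$ is at least $1$ and non-increasing in $s$. The two known representer theorems read $\rho_2(N,N)=1$ and $\rho(N,N^2)=1$. In general, $\rho$ gives the exact worst-case price of sparsity in the learning problem.

**Proposition 2** *We always have $\inf_{\Sigma_s}\Phi\le\rho(N,s)^\kappa\inf\Phi$. No smaller factor is valid for all data and all $\lambda>0$, even for the square loss.*

**Proof** The operator $F$ of Definition 1 satisfies $\Phi(F)\le\rho(N,s)^\kappa\Phi(G)$, which gives the inequality.

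Now let $0<\rho'<\rho(N,s)$. Choose pairs and an operator $G$ for which the property fails with $\rho'$, and set $t_i=\langle x_i,Gy_i\rangle$. If the factor $\rho'^\kappa$ were valid for the square loss, then for every $\lambda$ a minimizer $F_\lambda$ over $\Sigma_s$ would satisfy $\Phi(F_\lambda)\le\lambda\rho'^\kappa\|G\|^\kappa$. Thus $\|F_\lambda\|\le\rho'\|G\|$, and the fitted values of $F_\lambda$ tend to the $t_i$ as $\lambda\to0$. Any limit point of $F_\lambda$ contradicts the choice of $G$. ∎

## 3. Examples and related approaches

### 3.1 Combining the attribute and Dirac kernels

If exact optimality is required, no term can be discarded. Take $x_i=y_i$ with Gram matrix $\eta\mathbf 1\mathbf 1^\top+(1-\eta)I$, where $0<\eta<1$. This is the mixed kernel of Abernethy et al. (2009) with a constant attribute.

The operator $M=\sum_ix_i\otimes x_i$ has a simple largest eigenvalue, whose unit eigenvector $u$ is proportional to $\sum_ix_i$. Hence $u\otimes u$ is the only maximizer of $\sum_i\langle x_i,Fx_i\rangle=\operatorname{tr}(MF)$ on the unit ball of the trace norm. No other operator in that ball has the same fitted values. The unique expansion of $u\otimes u$ has $N^2$ nonzero coefficients, so $\rho_1(N,N^2-1)>1$.

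### 3.2 Other reductions

The characterizations cited in the introduction concern exact expansions. So do the description of optimal solutions by Argyriou et al. (2010) and the extension to tensors by Signoretto et al. (2013).

Boyer et al. (2019) bound the number of extreme points needed to represent a solution. For the trace norm this bounds the rank, which is a different resource: the solution in Section 3.1 has rank one and uses every term. Our lower bounds do not restrict low-rank parametrizations.

For Hilbertian penalties, Rudi et al. (2015) give statistical guarantees for subsampled expansions, and Cesa-Bianchi et al. (2015) prove lower bounds under budget and rank constraints on the kernel matrix. In that setting $N$ terms are already exact. We know of no earlier bounds on the approximation factor for a selected subset of the cross terms.

Several of our tools are classical. The upper bounds use triangular truncation, whose logarithmic norm goes back to Kwapień and Pełczyński (1970). Limits of evaluation functionals at colliding points appear in the least interpolation of de Boor and Ron (1990). Specializing points one group at a time, and describing the limit by a staircase, is in the spirit of Hirschowitz (1985) and Évain (2007). The quadratic exponents in Lemma 9 adapt a degeneration device of Strassen (1987).

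## 4. Sparse representer theorems

The distance from $\|\cdot\|$ to the Hilbert-Schmidt norm is measured by

$$\Delta(N)=\max\big\{\phi(h)/\phi(g)\;:\;g,h\in\mathbb R^N,\ \|g\|_2=\|h\|_2=1\big\}.$$

For the Schatten $p$-norm, $\Delta(N)=N^{|1/p-1/2|}$.

### 4.1 The case of diagonal and triangular expansions

**Theorem 3** *For every unitarily invariant norm, $\rho(N,N)\le\Delta(N)$. Moreover, for $1/(2N)\le\varepsilon\le1/2$,*

$$\rho\big(N,(1/2+\varepsilon)N^2\big)\le1+\lceil\log_2(1/\varepsilon)\rceil .$$

**Proof** For the first claim, we may assume that $G$ has rank at most $N$. Let $F$ be its Hilbert-Schmidt projection onto the span of the $x_i\otimes y_i$. Then $F$ has the same fitted values, has rank at most $N$, and satisfies $\|F\|_2\le\|G\|_2$. Hence $\|F\|\le\Delta(N)\|G\|$.

For the second claim, split $\{1,\dots,N\}$ into consecutive intervals $I_1,\dots,I_k$, and let $e(i)$ be the index of the interval containing $i$. We orthogonalize the users forwards and the objects backwards. Set

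$$\mathcal X_c=\operatorname{span}\{x_i:e(i)\le c\},\qquad\mathcal Y_c=\operatorname{span}\{y_j:e(j)\ge c\}.$$

Let $P_c$ and $Q_c$ be the orthogonal projections onto $\mathcal X_c\ominus\mathcal X_{c-1}$ and $\mathcal Y_c\ominus\mathcal Y_{c+1}$, and define

$$F=\sum_{c\le d}P_cGQ_d. \tag{2}$$

We have $x_i=\sum_{c\le e(i)}P_cx_i$ and $y_i=\sum_{d\ge e(i)}Q_dy_i$, and all other components vanish. Therefore $F$ and $G$ have the same fitted values. Each $P_cGQ_d$ is a combination of the $x_i\otimes y_j$ with $e(i)\le c$ and $e(j)\ge d$. So $F$ uses only pairs with $e(i)\le e(j)$, of which there are $(N^2+\sum_c|I_c|^2)/2$.

To bound the norm, pad $k$ to a power of two with zero projections. For each pair $c<d$ there is a unique dyadic interval that has $c$ in its left half and $d$ in its right half. The pairs belonging to dyadic intervals of one given length contribute a sum of the form (1). So do the pairs $c=d$. It follows that

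$$\|F\|\le(1+\lceil\log_2k\rceil)\|G\|. \tag{3}$$

Finally, use intervals of length at most $\lfloor2\varepsilon N\rfloor$. Since $\lfloor2\varepsilon N\rfloor\ge\varepsilon N$, we need only $k\le\lceil1/\varepsilon\rceil$ of them. ∎

For $1<p<\infty$, taking the upper triangular part of a square matrix increases its Schatten $p$-norm by at most a factor $C_p$ independent of the size (Gohberg and Krein, 1970). Applying this to (2) with singleton intervals gives $\rho_p(N,N(N+1)/2)\le C_p$.

### 4.2 A lower bound for general unitarily invariant norms

The next theorem, proved in Appendix B.3, shows that a fixed fraction of the terms below one half improves on the diagonal expansion by at most a constant factor in the worst case.

**Theorem 4** *For every unitarily invariant norm, if $\varepsilon\ge200/\sqrt N$ and $N\le s\le(1/2-\varepsilon)N^2$, then*

$$\rho(N,s)\ge(\varepsilon/400)^2\,\Delta(N).$$

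Applying Theorems 3 and 4 with a fixed, arbitrarily small $\varepsilon$ locates the threshold.

**Corollary 5** *Suppose that $\Delta(N)\to\infty$, and let $r_N\to\infty$ with $r_N=o(\Delta(N))$. The smallest $s\ge N$ such that $\rho(N,s)\le r_N$ is $(1/2+o(1))N^2$.*

The hard instances have features $x_i=(p_az_i^a)_{a<N}$ and $y_i=(q_bz_i^b)_{b<N}$, where the scalars $z_i$ tend to zero at widely separated rates. In the limit, and after dividing out the weights $p_aq_b$, every $s$-term expansion is constant along antidiagonals outside a staircase of area at most $s+N$. The fitted values prescribe the weighted sums along the first $N$ antidiagonals. These fill a triangle of area about $N^2/2$, which a smaller staircase cannot cover. We choose the weights so that the uncovered part is expensive wherever it lies.

### 4.3 The case of the trace norm

For the trace norm we also determine the dependence on $\varepsilon$ on both sides of the threshold.

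**Theorem 6** *There are universal constants $c,C>0$ such that the following hold.*

*(i) If $\varepsilon\ge200/\sqrt N$ and $s=(1/2-\varepsilon)N^2\ge N$, then*
$$c\,\varepsilon^{3/4}\sqrt N\le\rho_1(N,s)\le C\,\varepsilon^{3/4}\sqrt N .$$

*(ii) If $1/(2N)\le\varepsilon\le1/2$ and $s=(1/2+\varepsilon)N^2$, then*
$$c\log(1/\varepsilon)\le\rho_1(N,s)\le C\log(1/\varepsilon).$$

The lower bounds are proved in Appendix B.4. The upper bound in (ii) follows from Theorem 3.

**Proof of the upper bound in (i)** Let $b$ be the least positive integer with $b(b-1)\ge2\varepsilon N^2+N$. Since $s\ge N$, we have $b\le N$. By minimality $(b-2)^2\le3\varepsilon N^2$, so $b\le4\sqrt\varepsilon N$.

Split the indices into $\lfloor N/b\rfloor\ge N/(2b)$ intervals of length $b$ and a remainder. The projections attached to an interval $I$ in the proof of Theorem 3 depend only on $I$, and we denote them by $P_I,Q_I$. The trace norm is additive over orthogonal blocks. By (1), one of the intervals of length $b$ therefore satisfies

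$$\|P_IGQ_I\|_1\le(2b/N)\|G\|_1 .$$

Now form $F$ as in (2), for the partition consisting of this $I$ and singletons. Let $Z$ be the Hilbert-Schmidt projection of $P_IGQ_I$ onto the span of the $P_Ix_i\otimes Q_Iy_i$ with $i\in I$, and set

$$F'=F-P_IGQ_I+Z .$$

This replacement preserves the fitted values. For $i\in I$ this holds by the definition of $Z$. For $i$ before $I$ we have $P_Ix_i=0$, and for $i$ after $I$ we have $Q_Iy_i=0$.

Let $S$ consist of the pairs $i\le j$, except those with $i<j$ and $i,j\in I$. Then $|S|=N(N+1)/2-b(b-1)/2\le s$. Let $V$ be the span of the products indexed by $S$. It contains every operator $P_cAQ_d$ with $c\le d$, unless both $c$ and $d$ index $I$. For $i\in I$, the operator $P_Ix_i\otimes Q_Iy_i$ differs from $x_i\otimes y_i$ by a sum of such operators, so it also lies in $V$. Hence $F'\in V\subset\Sigma_s$.

Since $Z$ has rank at most $b$,

$$\|Z\|_1\le\sqrt b\,\|Z\|_2\le\sqrt b\,\|P_IGQ_I\|_1\le16\,\varepsilon^{3/4}\sqrt N\,\|G\|_1 .$$

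Together with (3), this gives $\rho_1(N,s)\le2+\lceil\log_2N\rceil+16\varepsilon^{3/4}\sqrt N$. The last term dominates up to a constant, because $\varepsilon^{3/4}\sqrt N\ge N^{1/8}$. ∎

## 5. Conclusions

The generalized representer theorem can be shortened by about one half at logarithmic cost. Discarding any larger fixed fraction costs as much, up to a constant, as returning to the classical expansion.

Two questions remain open. First, in the window $N^2/2-200N^{3/2}<s<N(N+1)/2$ we have not determined the order of $\rho_1(N,s)$. Theorem 6 and monotonicity place it between constant multiples of $\log N$ and $N^{1/8}$. Second, our lower bounds concern relative error, with severely ill-conditioned kernel matrices and small $\lambda$. They do not exclude shorter expansions under a bound on the condition number, or when an additive error is allowed.

## Appendix A. Expansions over colliding points

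Let $\mathbb N=\{0,1,\dots\}$, and call the elements of $\mathbb N^2$ *cells*. A *staircase* is a finite set of cells that is closed downwards for the coordinatewise order. For a real polynomial $h(u,v)$, let $|h|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and is unchanged by multiplication by $u^av^b$.

**Lemma 7** *Let $k\ge1$. To each $S\subset\{1,\dots,k\}^2$ containing no pair $(i,i)$, one can attach a staircase $D_S$ with $|D_S|\le|S|+k$ so that the following holds. For every $\delta>0$ there are distinct $z_1,\dots,z_k\in(0,\delta)$ such that, for every such $S$ and every cell $(a,b)\notin D_S$, some polynomial $h$ satisfies*

$$|h-u^av^b|\le\delta\qquad\text{and}\qquad h(z_i,z_j)=0\ \text{ for all }(i,j)\in S .$$

**Proof** We use induction on $k$. For $k=1$, both $S$ and $D_S$ are empty. For $k>1$, set

$$S'=S\cap\{1,\dots,k-1\}^2,\qquad U=\{i:(i,k)\in S\},\qquad V=\{j:(k,j)\in S\},$$

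and let $\alpha=|U|$ and $\beta=|V|$. Let $D'$ be the staircase attached to $S'$ at step $k-1$.

*The staircase.* Define

$$\psi(a,b)=\big(a+1_{b<\beta},\ b+1_{a<\alpha}\big).$$

Let $D_S$ be the set of cells that dominate no cell of $\psi(\mathbb N^2\setminus D')$. It is closed downwards, and it is contained in $\psi(D')\cup(\mathbb N^2\setminus\psi(\mathbb N^2))$.

A cell $(a,b)$ with $a>\alpha$ equals $\psi(a-1,b)$ if $b<\beta$, and equals $\psi(a,b)$ otherwise. By symmetry, cells with $b>\beta$ also lie in the image of $\psi$. A cell with $1\le a\le\alpha$ and $1\le b\le\beta$ equals $\psi(a-1,b-1)$. The image of $\psi$ therefore omits at most $\alpha+\beta+1$ cells, and

$$|D_S|\le|D'|+\alpha+\beta+1\le|S|+k .$$

*The polynomials.* Since we may multiply by monomials, it suffices to treat the finitely many minimal cells outside each $D_S$. Each has the form $\psi(a,b)$ with $(a,b)\notin D'$. Fix $z_k=\tau=\min(1,\delta)/6$ and put

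$$h_0=u^av^b\,(u-\tau)^{1_{b<\beta}}\,(v-\tau)^{1_{a<\alpha}} .$$

This polynomial is within $2\tau+\tau^2\le\delta/2$ of the monomial with exponent $\psi(a,b)$.

Take $z_1,\dots,z_{k-1}$ from the induction hypothesis with parameter $\delta'<\tau$. As $\delta'\to0$, the following three polynomials tend to $h_0$ in norm.

- The polynomial $h_1$ is obtained from $h_0$ by replacing $u^av^b$ with its inductive approximation. It vanishes at the points indexed by $S'$.
- The polynomial $h_2$ equals $h_0$ if $b<\beta$. Otherwise it is obtained by replacing the factor $v^\beta$ with $\prod_{j\in V}(v-z_j)$. In both cases it vanishes at $(\tau,z_j)$ for $j\in V$.
- The polynomial $h_3$ is defined symmetrically and vanishes at $(z_i,\tau)$ for $i\in U$.

Let $\chi(u)=\prod_{i<k}(u-z_i)/(\tau-z_i)$, and set

$$h=h_1+\chi(u)(h_2-h_1)+\chi(v)(h_3-h_1).$$

On the three groups of points, $h$ coincides with $h_1$, $h_2$ and $h_3$ respectively. So it vanishes at all points indexed by $S$. Since $|\chi|$ stays bounded, $h\to h_0$ as $\delta'\to0$. There are finitely many sets and cells to treat, so one small $\delta'$ gives $|h-h_0|\le\delta/2$ for all of them. ∎

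From now on, matrices are $N\times N$, with rows and columns indexed by $0,\dots,N-1$.

**Lemma 8** *Let $s\ge N$, let $G$ be a matrix, and let $p,q\in\mathbb R^N$ have positive entries. There are a staircase $D\subset\{0,\dots,N-1\}^2$ with $|D|\le s+N$ and a matrix $F$ with $\|F\|\le\rho(N,s)\|G\|$ such that*

$$\sum_{a+b=m}p_aq_b\,(F-G)_{ab}=0\qquad\text{for }0\le m<N, \tag{4}$$

$$\mu_{a+1,b}=\mu_{a,b+1}\qquad\text{for }(a,b)\in\mathbb N^2\setminus D. \tag{5}$$

*Here $\mu_{ab}=F_{ab}/(p_aq_b)$ if $a,b<N$, and $\mu_{ab}=0$ otherwise.*

**Proof** Take the points of Lemma 7 with $k=N$, and set $x_i=(p_az_i^a)_{a<N}$ and $y_i=(q_bz_i^b)_{b<N}$. Definition 1 provides $F^\delta=\sum_{(i,j)\in S}\gamma_{ij}x_iy_j^\top$ with the fitted values of $G$, with $|S|\le s$, and with $\|F^\delta\|\le\rho(N,s)\|G\|$. Along a sequence $\delta\to0$, we may assume that $S$ is fixed and that $F^\delta\to F$. Let $\omega(u)=\prod_i(u-z_i)$, so that $\theta:=|\omega-u^N|\to0$.

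The polynomial $\sum_{a,b}p_aq_b(F^\delta-G)_{ab}u^{a+b}$ vanishes at the $N$ distinct points $z_i$, so $\omega$ divides it. The remainder of division by a monic polynomial of degree $N$ depends continuously on the coefficients. The limit is therefore divisible by $u^N$, which is (4).

Next, define $\Lambda(h)=\sum_{(i,j)\in S}\gamma_{ij}h(z_i,z_j)$. For $a,b<N$ we have $\Lambda(u^av^b)=F^\delta_{ab}/(p_aq_b)$. These numbers are bounded in absolute value by some $B$ independent of $\delta$. The functional $\Lambda$ annihilates the multiples of $\omega(u)$ and of $\omega(v)$. Once $\theta\le1$, induction on $a+b$ gives

$$|\Lambda(u^av^b)|\le\theta B\qquad\text{whenever }\max(a,b)\ge N .$$

Consequently $\Lambda(u^av^b)\to\mu_{ab}$ for every cell, and $|\Lambda(h)|\le B|h|$ for every polynomial $h$.

Let $D$ be the staircase attached to the off-diagonal part of $S$. For $(a,b)\notin D$, take $h$ from Lemma 7. The polynomial $(u-v)h$ vanishes at all points indexed by $S$, including the diagonal ones. Hence $|\Lambda((u-v)u^av^b)|\le2B\delta$, and (5) follows in the limit. Finally, (5) is trivial when $\max(a,b)\ge N$, so we may intersect $D$ with $\{0,\dots,N-1\}^2$. ∎

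## Appendix B. Proofs of the lower bounds

Fix $200/\sqrt N\le\varepsilon\le1/2$ and set $n=\lfloor\varepsilon N/200\rfloor$. Then $n\ge\varepsilon N/400\ge\sqrt N/2$. All intervals below are intervals of integers.

Let $D$ be a staircase with $|D|\le s+N$. We say that a nonempty interval $[\alpha,\beta)\subset[0,N)$ is *missed* if $(\alpha,N-\beta)\notin D$. Every nonempty subinterval of a missed interval is missed.

Let $H$ be the number of missed intervals, and let $E$ be the number of cells of $D$ with $a+b\ge N$. Intervals correspond bijectively to cells with $a+b<N$, so $|D|=N(N+1)/2-H+E$. Therefore

$$H-E\ge N^2/2-N/2-s. \tag{6}$$

In particular, $H\ge\varepsilon N^2/2$ whenever $s\le(1/2-\varepsilon)N^2$.

### B.1 Choosing the weights

A *slot* is an interval $[6nc,6n(c+1))$ contained in $[0,N)$, with $c\in\mathbb N$. Its *core* is the set of the $n$ integers in its first half that are congruent to $1$ modulo $3$. There are at most $N/(6n)\le n$ slots.

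Let $A_1,\dots,A_r$ be disjoint nonempty unions of cores, which we call *groups*. Since $r\le n$, we can choose distinct integers $m_1,\dots,m_r\in[N-3n,N)$ congruent to $2$ modulo $3$. For $a\in A_l$, set $a^*=m_l-a$. Then $0<a^*<N$ and $a^*\equiv1\pmod3$.

Elements of different groups differ by more than $3n$, so

$$a+(a')^*\notin[N-3n,N)\qquad\text{if $a$ and $a'$ lie in different groups.} \tag{7}$$

In particular, $a\mapsto a^*$ is injective. The cells $(a,a^*)$ thus lie in distinct rows and distinct columns.

**Lemma 9** *Let $s\ge N$, let $G$ be a matrix, and let $w_a>0$ for $a\in\bigcup_lA_l$. There are a staircase $D$ with $|D|\le s+N$ and a matrix $F$ with $\|F\|\le\rho(N,s)\|G\|$ that have the following properties.*

*(a) If all slots whose cores make up $A_l$ lie in one missed interval, then*
$$F_{aa^*}=c_lw_a\quad\text{for }a\in A_l,\qquad\text{where}\quad c_l=\frac{\sum_{a\in A_l}w_aG_{aa^*}}{\sum_{a\in A_l}w_a^2}.$$

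*(b) If $0\le3k<N$, then $\sum_{a+b=k}(F-G)_{3a,3b}=0$.*

*(c) If $a+b>N+\sqrt{2E}$, then $F_{ab}=0$.*

**Proof** Let $T>1$. Set $p_a=q_a=1$ when $3$ divides $a$. For $a\in A_k$, set

$$p_a=w_aT^{2m_ka-m_k^2},\qquad q_{a^*}=T^{2m_ka^*}.$$

Give all remaining weights the value $T^{-3N^2}$, and call them *small*. Every weight is $O(T^{2N^2})$, so a product $p_aq_b$ with a small factor tends to zero as $T\to\infty$.

Apply Lemma 8 with these weights. Along a sequence $T\to\infty$, we may assume that the staircase $D$ is fixed and that the matrices $F^{(T)}$ converge to some $F$.

*Proof of (b).* On the antidiagonal $a+b=3k$, each cell either has both indices divisible by $3$, or has an index congruent to $2$ and hence a small weight. So (4) gives (b) in the limit.

*Proof of (a).* On the antidiagonal of sum $m_l$, a cell without a small weight has the form $(a,(a')^*)$. By (7), $a$ and $a'$ lie in the same group $A_k$. The weight of the cell is then

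$$w_aT^{2m_km_l-m_k^2}=w_aT^{m_l^2-(m_k-m_l)^2}.$$

Divide (4) by $T^{m_l^2}$ and pass to the limit. Only the cells with $k=l$ survive, and for these $a'=a$. We obtain

$$\sum_{a\in A_l}w_a(F-G)_{aa^*}=0. \tag{8}$$

Suppose that the slots of $A_l$ lie in the missed interval $[\alpha,\beta)$, so that $A_l\subset[\alpha,\beta-3n)$. For $\min A_l\le a<\max A_l$, the cell $(a,m_l-1-a)$ dominates $(\alpha,N-\beta)$ and so lies outside $D$. By (5), $\mu_{aa^*}$ is constant on $A_l$. Since $p_aq_{a^*}=w_aT^{m_l^2}$, the vector $(F^{(T)}_{aa^*})_{a\in A_l}$ is a multiple of $(w_a)_{a\in A_l}$. The same holds for $F$, and (8) determines the multiple.

*Proof of (c).* Let $m>N+\sqrt{2E}$ be an integer, and write $m-1=N+e$ with $e\ge0$. Suppose that $D$ contains a cell $(a,b)$ with $a+b=m-1$. Since $a,b<N$, both exceed $e$. The cells $(a-i,b-j)$ with $i,j\ge0$ and $i+j\le e$ are then all counted by $E$. This gives $E>(e+1)^2/2=(m-N)^2/2$, a contradiction.

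By (5), $\mu$ is therefore constant on the antidiagonal of sum $m$, with value $\mu_{m,0}=0$. So $F^{(T)}$ vanishes there, and so does $F$. ∎

### B.2 Counting missed intervals

Let $L_j=6n\,4^j$, and let $J$ be the largest integer with $L_J\le\sqrt\varepsilon N$. Then $J\ge1$ and $L_J>\sqrt\varepsilon N/4$. For $1\le j\le J$, a *block of level $j$* is an interval $[cL_j,(c+1)L_j)$ contained in $[0,N)$, with $c\in\mathbb N$.

**Lemma 10** *If $H\ge\varepsilon N^2/2$, then $\sum_I|I|^2\ge\varepsilon N^2/256$, where the sum runs over the missed blocks of all levels.*

**Proof** Any subinterval of $[0,N)$ of length at least $2L_j$ contains a block of level $j$. If some missed interval has length at least $2L_J$, the sum is at least $L_J^2\ge\varepsilon N^2/16$, and we are done.

Assume otherwise. At most $48nN\le\varepsilon N^2/4$ intervals have length less than $2L_1=48n$. So at least $\varepsilon N^2/4$ missed intervals have length in $[2L_j,8L_j)$ for some $1\le j<J$. Each contains a missed block of the corresponding level $j$. A block $I$ lies in at most $64|I|^2$ intervals of length less than $8|I|$. Hence $64\sum_I|I|^2\ge\varepsilon N^2/4$. ∎

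### B.3 Proof of Theorem 4

Let each core be a group. Take Euclidean unit vectors $g,h\in\mathbb R^n$ with positive entries. On each core, let $(w_a)$ be a copy of $g+h$ and let $(G_{aa^*})$ be a copy of $g$. Set all other entries of $G$ to zero. The triangle inequality gives $\|G\|\le\phi(g)N/(6n)$.

Apply Lemma 9. By (6) and Lemma 10, some block is missed, and hence so is some slot. For the core of this slot,

$$c_l=\frac{\langle g+h,g\rangle}{\|g+h\|_2^2}=\frac12 .$$

By (1) applied to coordinate projections, $\|F\|\ge\phi(g+h)/2\ge\phi(h)/2$. Taking the supremum over $g$ and $h$ gives

$$\rho(N,s)\ge(3n/N)\,\Delta(n).$$

It remains to compare $\Delta(n)$ with $\Delta(N)$. Split a Euclidean unit vector of $\mathbb R^N$ into $k=\lceil N/n\rceil$ pieces with at most $n$ entries each. Their Euclidean norms sum to at most $\sqrt k$, and the largest is at least $1/\sqrt k$. The triangle inequality and the monotonicity of $\phi$ then give $\Delta(N)\le k\Delta(n)\le(2N/n)\Delta(n)$. Thus

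$$\rho(N,s)\ge(n/N)^2\Delta(N)\ge(\varepsilon/400)^2\Delta(N).\qquad∎$$

### B.4 Proof of the lower bounds in Theorem 6

One construction serves for both parts. It has a group for every block, so that missed intervals are penalized at every scale.

*The groups.* A block of level $j$ contains $4^j$ slots. Give it $k_j=\lceil4^j2^{j-J-2}\rceil$ of these slots, with no slot given to two blocks. This can be done by increasing level, because

$$\sum_{j=1}^Jk_j4^{-j}\le\sum_{j=1}^J\big(2^{j-J-2}+4^{-j}\big)<1 .$$

Let $A_I$ be the union of the cores of the slots given to the block $I$. If $I$ has level $j$, then $\nu_I:=|A_I|\ge L_j2^{j-J}/24$.

Choose an element $a_I\in A_I$. Set $w_{a_I}=1$, and set $w_a=\nu_I^{-1/2}$ on the rest of $A_I$. Then

$$\sum_{a\in A_I}w_a^2\le2,\qquad\sum_{a\in A_I}w_a\ge\sqrt{\nu_I}. \tag{9}$$

*The target.* Let $G_1$ have the entry $|I|^2\nu_I^{-1/2}$ at $(a_I,a_I^*)$ for each block $I$, and zeros elsewhere. There are at most $N/L_j$ blocks of level $j$, so

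$$\|G_1\|_1\le\sqrt{24}\,N\sum_{j=1}^JL_j^{1/2}2^{(J-j)/2}=\sqrt{24}\,NL_J^{1/2}\sum_{j=1}^J2^{-(J-j)/2}\le17\,\varepsilon^{1/4}N^{3/2}=:W .$$

Let $M=\lceil N/3\rceil$. Let $G_0$ have the entry $1/M$ wherever both indices are multiples of $3$, and zeros elsewhere. It has rank one and trace norm $1$. Apply Lemma 9 to $G=G_0+G_1/W$. The resulting matrix satisfies

$$\|F\|_1\le2\rho_1(N,s). \tag{10}$$

*Part (i).* Suppose that $H\ge\varepsilon N^2/2$. For a missed block $I$, Lemma 9(a) and (9) give $\sum_{a\in A_I}|F_{aa^*}|\ge|I|^2/(2W)$. The cells $(a,a^*)$ lie in distinct rows and columns, so (1) and Lemma 10 yield

$$\|F\|_1\ge\frac{\varepsilon N^2}{512\,W}=\frac{\varepsilon^{3/4}\sqrt N}{8704}. \tag{11}$$

When $s=(1/2-\varepsilon)N^2$, the assumption on $H$ holds by (6). Then (10) and (11) prove the lower bound in (i).

*Part (ii).* Let $s=(1/2+\varepsilon)N^2$, still with $\varepsilon\ge200/\sqrt N$. If $H\ge\varepsilon N^2/2$, then (11) suffices, because $\varepsilon^{3/4}\sqrt N\ge200\,\varepsilon^{-1/4}\ge\log(1/\varepsilon)$.

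Otherwise, (6) gives $E\le2\varepsilon N^2$. Consider the polynomial

$$f(\zeta)=\sum_{a,b<M}F_{3a,3b}\,\zeta^{a+b}.$$

By Lemma 9(b), its coefficient of degree $k<M$ is $(k+1)/M$. By Lemma 9(c), its degree is at most $M+e$, where $e=\lceil2\sqrt\varepsilon M\rceil$. Note that $e+2\le3\sqrt\varepsilon M$.

Equip the unit circle with normalized Lebesgue measure. Then $\|f\|_{L^1}\le\|F\|_1$. For $F$ of rank one this follows from the Cauchy-Schwarz inequality and Parseval's identity. The general case follows from the singular value decomposition.

Hardy's inequality states that $\sum_{k\ge0}|h_k|/(k+1)\le\pi\|h\|_{L^1}$ for every polynomial $h=\sum_{k\ge0}h_k\zeta^k$ (Duren, 1970, Chapter 3). Applying it to $h(\zeta)=\zeta^{M+e}f(1/\zeta)$ gives

$$\pi\|F\|_1\ge\sum_{i=0}^{M-1}\frac{1-i/M}{e+i+2}\ge\log\frac M{e+2}-1\ge\frac12\log\frac1\varepsilon-3 .$$

Together with (10) and $\rho_1\ge1$, this proves the lower bound in (ii) for $\varepsilon\ge200/\sqrt N$.

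Finally, let $1/(2N)\le\varepsilon<200/\sqrt N$, so that $\log(1/\varepsilon)\le\log(2N)$. If $N<400^2$, the bound $\rho_1\ge1$ suffices. If $N\ge400^2$, use monotonicity in $s$ and the case already proved for $\varepsilon_0=200/\sqrt N$. In this range $\log(1/\varepsilon_0)$ is at least a universal positive multiple of $\log(2N)$. ∎

## References

J. Abernethy, F. Bach, T. Evgeniou, and J.-P. Vert. Low-rank matrix factorization with attributes. arXiv:cs/0611124, 2006.

J. Abernethy, F. Bach, T. Evgeniou, and J.-P. Vert. A new approach to collaborative filtering: Operator estimation with spectral regularization. *Journal of Machine Learning Research*, 10:803–826, 2009.

A. Argyriou, C. A. Micchelli, and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *Journal of Machine Learning Research*, 10:2507–2529, 2009.

A. Argyriou, C. A. Micchelli, and M. Pontil. On spectral learning. *Journal of Machine Learning Research*, 11:935–953, 2010.

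C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, and P. Weiss. On representer theorems and convex regularization. *SIAM Journal on Optimization*, 29, 2019.

N. Cesa-Bianchi, Y. Mansour, and O. Shamir. On the complexity of learning with kernels. In *Conference on Learning Theory*, 2015.

C. de Boor and A. Ron. On multivariate polynomial interpolation. *Constructive Approximation*, 6, 1990.

F. Dinuzzo and B. Schölkopf. The representer theorem for Hilbert spaces: a necessary and sufficient condition. In *Advances in Neural Information Processing Systems*, 2012.

P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

L. Évain. Computing limit linear series with infinitesimal methods. *Annales de l'Institut Fourier*, 57, 2007.

I. C. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society, 1970.

A. Hirschowitz. La méthode d'Horace pour l'interpolation à plusieurs variables. *Manuscripta Mathematica*, 50, 1985.

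S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. In *Advances in Neural Information Processing Systems*, 2015.

M. Signoretto, L. De Lathauwer, and J. A. K. Suykens. Learning tensors in reproducing kernel Hilbert spaces with multilinear spectral penalties. arXiv:1310.4977, 2013.

N. Srebro, J. D. M. Rennie, and T. S. Jaakkola. Maximum-margin matrix factorization. In *Advances in Neural Information Processing Systems*, 2005.

V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376, 1987.

M. K. Warmuth, W. Kotłowski, and S. Zhou. Kernelization of matrix updates, when and how? In *Algorithmic Learning Theory*, 2012.

Y.-L. Yu, H. Cheng, D. Schuurmans, and C. Szepesvári. Characterizing the representer theorem. In *International Conference on Machine Learning*, 2013.
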